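# The Minimal Encoder Width of Sum-Product Networks Invariant to Symmetry Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

The $G$-invariant network of Kicki, Ozay and Skrzypczyński encodes each of $n$ input vectors separately and then sums products of the encodings over a group $G\le S_n$. We ask how many neurons the last hidden layer of the encoder needs for universality. For every $G$, we show that a finite invariant of the group determines this width up to a factor depending only on the input dimension $d$. Cyclic groups of order at least three need exactly $d+1$ neurons. For scalar inputs, the alternating group needs exactly $n-1$, while $\frac32\log_2 n$ suffice for every solvable group, and this bound is attained. The proofs also give sharp bounds on the exponents in separating polynomial invariants, reducing the classical bound $n-1$ to $2$ for abelian groups and to $\frac32\log_2 n$ for solvable groups.

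## 1. Introduction

Many invariant networks apply one encoder to every element of the input and then pool the results. Kicki et al. (2020) pool with a Sum-Product Layer $\Sigma\Pi$, whose channels have the form

$$\sum_{g\in G}\prod_{j=1}^n\phi_j(x_{g(j)}).\tag{1}$$

Their universality proof treats the functions $\phi_j$ of all channels as independent universal approximators. In their fully connected model, however, all these functions are read linearly from one hidden layer of 64 neurons. They therefore lie in a space of dimension at most 65, however many channels are used.

This restriction can destroy universality. For the alternating group $A_n$, the part of (1) that distinguishes even from odd permutations is $\frac12\det[\phi_j(x_i)]$. It vanishes identically if the shared layer has fewer than $n-1$ neurons. In contrast, we will see that three neurons suffice for planar polygons with any number of vertices.

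Our goal is to determine the least width $W(G,d)$ of this layer that permits universality on $\mathbb R^{n\times d}$. Table 1 lists the main values.

**Table 1.** Minimal encoder width.

| Group $G\le S_n$ | $W(G,1)$ | $W(G,d)$ |
|---|---|---|
| $S_n$ | $1$ | $d$ |
| Abelian, with an element of order $>2$ | $2$ | $d+1$ |
| Solvable (worst case, $n=4^h$) | $\frac32\log_2n$ | $\Theta(d\log n)$ |
| No section $A_m$ with $m>q\ge4$ (worst case, $n=q^h$) | $\Theta(q\log_qn)$ | $\Theta(dq\log_qn)$ |
| $A_n$ | $n-1$ | $\Theta(dn)$ |

We proceed as follows:

1. Section 2 reviews earlier work.
2. Section 3.1 reduces universality to a question about one tensor.
3. Section 3.2 characterizes the width for an arbitrary group.
4. Section 3.3 proves explicit upper bounds, and Section 3.4 shows that they are sharp.
5. Section 4 treats the benchmark tasks of Kicki et al. and weighted graphs.
6. Section 5 discusses the results and their limits.

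## 2. Related Work

Size bounds for invariant networks have mostly concerned the number of pooled features. Dym and Gortler (2022) showed that $2nd+1$ generic members of a suitable separating family suffice, and we reuse their dimension count. Syed et al. (2026) obtained lower bounds for Deep Sets and Janossy pooling from the Borsuk–Ulam theorem. The width studied here is a different resource, since our lower bounds allow any number of channels.

In invariant theory, degree bounds usually concern total degree (Kohls and Kraft, 2010; Domokos, 2016; Hordan et al., 2026). For scalar inputs, encoder width corresponds instead to the degree in each variable. The generators of Göbel (1995) have exponents at most $n-1$, which gives $W(G,1)\le n-1$ for $n\ge2$. We know of no earlier constant bound on the exponents for abelian groups, or logarithmic bound for solvable groups. Thiéry (2000) proved that orbit sums of simple graphs do not generate the invariants of weighted graphs.

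Draisma et al. (2021) proved that a nonzero polynomial vanishing on all matrices of rank $r$ has at least $(r+1)!$ terms. This implies our Proposition 2(i) when the encoder may depend on the pair of inputs to be separated. Our version holds for a fixed, explicit encoder and all pairs at once.

We borrow several techniques. Our $k$-independent encoders are the classical $(k+1)$-regular maps in affine form (Boltyanskii et al., 1960; Buczyński et al., 2015), and our topological arguments are of the kind used for those maps. Isolating one term by a product of linear forms is standard for tensors (cf. Sidiropoulos and Bro, 2000), and Hordan et al. (2026) likewise sum indicator polynomials over a group. Lemma 5 uses the method of atoms (Mader, 1971; Hamidoune, 1984). Graphs of exponential size with alternating automorphism group, as in Section 4.2, were studied by Liebeck (1983).

## 3. Encoder Width of the $G$-invariant Network

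### 3.1. Networks with a Narrow Encoder

A *word* is an $n$-tuple of letters from some alphabet, and its *content* is the multiset of its letters. Network inputs are words over $\mathbb R^d$. The group acts by $(gx)_j=x_{g^{-1}(j)}$. Other group-theoretic terms are recalled in the appendix.

An *encoder of width $w$* is a map $u$ from the alphabet to $\mathbb R^w$. Put $v=(1,u)$ and

$$v^{\otimes}(x)=v(x_1)\otimes\dots\otimes v(x_n),\qquad T^G_u(x)=\frac1{|G|}\sum_{g\in G}v^\otimes(gx).$$

The first entry of $T^G_u(x)$ is 1. We omit $G$ or $u$ when it is clear. The encoder *confuses* $x$ and $y$ if $T(x)=T(y)$. It is *$G$-separating* if it confuses only words in the same orbit.

A *network of width $w$* is a function $f_{out}\circ\Sigma\Pi\circ f_{in}$. Here $f_{out}$ is a multi-layer perceptron, and each of the $n_{mid}$ channels of $\Sigma\Pi\circ f_{in}$ has the form (1) with $\phi_j=\langle a_j,v(\cdot)\rangle$. The weights $a_j\in\mathbb R^{w+1}$ depend on the channel, while the continuous encoder $u$ is shared. Thus a channel equals

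$$|G|\,\langle a_1\otimes\dots\otimes a_n,\;T(x)\rangle.\tag{2}$$

Let $W(G,d)$ be the least $w$ for which these networks approximate every continuous $G$-invariant function $\mathbb R^{n\times d}\to\mathbb R^{n_{out}}$, for every $n_{out}$, uniformly on compact sets. The encoder and $n_{mid}$ may depend on the target and on the accuracy.

Requiring $u$ to be the second hidden layer of a $\tanh$ network gives the same number. Indeed, if a network $\hat u$ with one hidden layer approximates $u$, so does $\epsilon^{-1}\tanh(\epsilon\hat u)$ for small $\epsilon$, and the weights $a_j$ absorb the scale.

We have $\langle a^{\otimes n},T(x)\rangle=\prod_j\langle a,v(x_j)\rangle$. Unique factorization of this polynomial in $a$ gives the following fact.

**(F)** An injective encoder confuses only words with the same content.

**Lemma 1.**

(a) *If a continuous semialgebraic encoder $u:\mathbb R^d\to\mathbb R^w$ is $G$-separating, then $W(G,d)\le w$. Moreover, $n_{mid}=2nd+1$ channels with almost any fixed weights suffice.*

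(b) *Let $\mathcal K$ be a compact set of pairs $(x,y)$ with $y\notin Gx$. If every continuous encoder of width $w$ confuses some pair in $\mathcal K$, then $W(G,d)>w$.*

*Proof.* (a) For $y\notin Gx$, the difference of (2) at $x$ and $y$ is a nonzero polynomial in the $D=n(w+1)$ weights of the channel. Let $N=2nd+1$. The triples $(x,y,\text{weights})$ for which $y\notin Gx$ and all $N$ channels agree form a semialgebraic set of dimension at most $2nd+N(D-1)<ND$. So almost all weights separate all orbits.

On a compact set, a continuous invariant function then factors continuously through the channels. The factor extends by Tietze's theorem and can be approximated by $f_{out}$ (Pinkus, 1999).

(b) Let $f$ list generators of the ring of polynomial invariants. It separates orbits, so $\|f(x)-f(y)\|\ge\epsilon>0$ on $\mathcal K$. Every network of width $w$ has error at least $\epsilon/2$ at a member of some pair in $\mathcal K$. ∎

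### 3.2. The Width for an Arbitrary Group

Let $\omega(G)\ge1$ be the least $w$ such that any two words in different orbits are distinguished by some encoder of width $w$, which may depend on the two words. This number is finite, because linearly independent vectors $v(c)$ give linearly independent tensors $v^\otimes(x)$. It does not involve $d$. Up to renaming letters there are finitely many pairs of words, so $\omega(G)$ can be computed by testing finitely many polynomial identities.

**Proposition 1.** *For every $G\le S_n$ and $d\ge1$,*

$$\max\{d,\omega(G)\}\le W(G,d)\le(d+1)\,\omega(G)+d.$$

*Almost every polynomial encoder of degree at most $n$ and width $(d+1)\omega(G)+d$ is $G$-separating.*

*Proof.* Write $\omega=\omega(G)$. Lemma 1(b), applied to a single pair, gives $W\ge\omega$. Applied to the pairs $((s,\dots,s),(-s,\dots,-s))$ with $s\in S^{d-1}$, it gives $W\ge d$ by the Borsuk–Ulam theorem.

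For the upper bound we use the following result. All projective spaces are complex, and $\Pi_J$ denotes projection onto the factors indexed by $J$.

**Theorem 1** (Castillo et al., 2020, Theorem A and Proposition 5.1). *Let $Y\subseteq(\mathbb P^w)^p$ be closed and irreducible. The function $\rho(J)=\dim\Pi_J(Y)$ is the rank function of a polymatroid. Suppose that nonnegative integers $n_i$ have sum $\dim Y$ and satisfy $\sum_{i\in J}n_i\le\rho(J)$ for all $J$. Then $Y$ meets a general product of linear subspaces of codimensions $n_1,\dots,n_p$.*

Let $w+1=(\omega+1)(d+1)$. Fix words $x,y$ in different orbits, with the same content, whose letters are $1,\dots,p$. Consider the equation

$$\sum_{g\in G}\big(v^\otimes(gx)-v^\otimes(gy)\big)=0\tag{3}$$

in arbitrary nonzero vectors $v(1),\dots,v(p)\in\mathbb C^{w+1}$. Since the contents agree, it is homogeneous in each vector. It therefore defines a closed set $Z\subseteq(\mathbb P^w)^p$.

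**Lemma 2.** *For every irreducible component $Y$ of $Z$ there is a set $J$ with $\dim\Pi_J(Y)<(w-d)|J|$.*

*Proof.* Otherwise $(w-d,\dots,w-d)$ lies in the polymatroid of $Y$ and extends to an integer base $(n_i)$ with $n_i\ge w-d$. By Theorem 1, $Y$ meets a general product of subspaces of these codimensions. Meeting $Y$ is a closed condition on the subspaces, so $Y$ meets every such product. In particular, it meets every product of projective subspaces of dimension $d$.

We exhibit such a product that misses $Z$. By the definition of $\omega$, there are nonzero vectors $\alpha_1,\dots,\alpha_p\in\mathbb R^{\omega+1}$ for which the left side of (3) is nonzero. Identify $\mathbb C^{w+1}$ with $\mathbb C^{\omega+1}\otimes\mathbb C^{d+1}$, and take the subspaces $\mathbb P(\alpha_i\otimes\mathbb C^{d+1})$.

Given $v(i)=\alpha_i\otimes\beta_i$ with all $\beta_i\ne0$, choose a linear form $\ell$ that is nonzero on every $\beta_i$. Apply $\mathrm{id}\otimes\ell$ in all $n$ positions. The left side of (3) becomes $\prod_j\ell(\beta_{x_j})$ times its value at $(\alpha_i)$, which is nonzero. So the product misses $Z$, a contradiction. ∎

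Let $\mathcal U$ be the space of polynomial maps $\mathbb C^d\to\mathbb C^w$ of degree at most $n$, and take $Y,J$ as in Lemma 2. Evaluation at distinct points $(t_i)_{i\in J}$ maps $\mathcal U$ onto $(\mathbb C^w)^J$. Hence the condition

$$\big([1:u(t_i)]\big)_{i\in J}\in\Pi_J(Y)$$

has codimension greater than $d|J|$ in $\mathcal U$. The points vary in dimension $d|J|$, so the maps satisfying this condition for some distinct points lie in a proper subvariety of $\mathcal U$. There are finitely many choices of $x,y,Y$, and almost every real $u$ avoids all these subvarieties.

Such an encoder distinguishes all inequivalent inputs with the same content. Since $w\ge2d+1$, the same count for the condition $u(t_1)=u(t_2)$ shows that almost every $u$ is injective. Fact (F) handles the remaining inputs, and Lemma 1(a) completes the proof. ∎

### 3.3. Universality with Explicit Narrow Encoders

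Call an encoder *$k$-independent* if the vectors $v(c)$ of any $k+1$ or fewer distinct letters are linearly independent. The main example is $u(t)=(t,t^2,\dots,t^k)$. For this encoder, the entries of $T$ are the orbit averages of the monomials with all exponents at most $k$.

**Proposition 2.** *Let $G\le S_n$ with $n\ge2$. Every $k$-independent encoder is $G$-separating in each of the following cases:*

(i) *$k\ge1$ and $2|G|<(k+2)!$;*

(ii) *$G\le S_{m_1}\wr\dots\wr S_{m_h}$ with all $m_i\ge2$, and $k=\sum_i(m_i-1)$;*

(iii) *$G$ is solvable and $k=\lfloor\frac32\log_2n\rfloor$;*

(iv) *$G$ has no section $A_m$ with $m>q$, where $q\ge4$, and $k\ge C_0\,q\log_qn$ for an absolute constant $C_0$;*

(v) *$G$ induces a regular group on each of its orbits, as every abelian group does, and $k=2$.*

*In each case $\omega(G)\le W(G,1)\le k$, and the orbit sums of monomials with all exponents at most $k$ separate the orbits of $G$ on $\mathbb R^n$.*

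*Proof.* The last assertion follows from the first by the example above, Lemma 1(a) and Proposition 1. For the first assertion we need two bounds on primitive groups.

**Theorem 2** (Pálfy, 1982; Wolf, 1982). *A solvable primitive group of degree $m\ge2$ has order at most $24^{-1/3}m^{13/4}$.*

**Theorem 3** (Liebeck and Shalev, 1999). *There is an absolute constant $C_1\ge1$ such that, for $q\ge4$, a primitive group of degree $m$ with no alternating section of degree greater than $q$ has a base of size at most $C_1q$. In particular, its order is at most $m^{C_1q}$.*

A *filter of size $k$* consists of lists $L_1,\dots,L_n$, each with at most $k$ letters. A word $z$ *passes* if $z_j\notin L_j$ for all $j$. The filter *isolates* $x$ in a set $Z$ if $x$ is the only word of $Z$ that passes.

**(I)** If $u$ is $k$-independent and a filter of size $k$ isolates $x$ in $Z$, then some linear form is nonzero on $v^\otimes(x)$ and zero on $v^\otimes(z)$ for every other $z\in Z$.

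To see this, take $a_1\otimes\dots\otimes a_n$, where $a_j$ vanishes on $v(L_j)$ but not on $v(x_j)$.

For the induction we strengthen the claim. For $k\ge1$, call $G$ *$k$-good* if the following hold over every alphabet:

- **(G1)** For every word $x$ and any $s\ge0$ orbits of words $Y_1,\dots,Y_s$, some filter of size $k+s$ isolates $x$ in $Gx\cup Y_1\cup\dots\cup Y_s$.
- **(G2)** Every $k$-independent encoder, of any width, is $G$-separating.

A $k$-good group is also $(k+1)$-good.

**Lemma 3.** *Subgroups of $k$-good groups are $k$-good, and so are direct products of $k$-good groups acting on disjoint sets. If $H$ is $k$-good and $K$ is $l$-good, then $H\wr K$ is $(k+l)$-good.*

*Proof.* Let $H\le G$ with $G$ $k$-good. Each $H$-orbit lies in a $G$-orbit, so (G1) is inherited. Suppose $T^H(x)=T^H(y)$ for a $k$-independent encoder. Averaging over $G$ gives $T^G(x)=T^G(y)$, so $y\in Gx$. By (G1) with $s=0$ and (I), some linear form detects $x$ alone within $Gx$. It is nonzero on $T^H(x)=T^H(y)$, so $x\in Hy$.

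For a direct product, place the filters of the factors side by side. The tensor $T$ is the tensor product of the tensors of the factors. It determines them because their first entries are 1.

For $H\wr K$, split a word into blocks $x=(x^1,\dots,x^b)$. Let $\bar x=(Hx^1,\dots,Hx^b)$, a word whose letters are $H$-orbits. Two words are equivalent under $H\wr K$ exactly when their barred words are equivalent under $K$.

By (G1) for $K$, lists $\bar L_i$ of size at most $l+s$ isolate $\bar x$ among the barred words of the given orbits. In block $i$, use a filter of size $k+l+s$ that isolates $x^i$ in the union of $Hx^i$ and the orbits in $\bar L_i$. If a word $z$ from the given orbits passes, then $\bar z$ passes, so $\bar z=\bar x$. Then $z^i=x^i$ for each $i$. This proves (G1).

Now let $u$ be $(k+l)$-independent. By (G1) for $H$ and (I), the tensors $T^H_u$ of any $l+1$ or fewer distinct $H$-orbits are linearly independent. Thus $T^H_u=(1,\bar u)$ for an $l$-independent encoder $\bar u$ on $H$-orbits. Since $T_u^{H\wr K}(x)=T^K_{\bar u}(\bar x)$, property (G2) follows. ∎

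**Lemma 4.** *Let $G\le S_n$. If $n\le2$, then $G$ is $1$-good. If $k\ge2$ and the setwise stabilizer of every nonempty set of at most $n/(k+2)$ positions is $(k-1)$-good, then $G$ is $k$-good.*

*Proof.* We prove both statements together, with $k=1$ for the first. Fix $x$. In (G2) we need only compare $x$ with words of the same content, by (F). In (G1), an orbit with different content contains some letter $b$ more often than $x$ does. Adding $b$ to $L_j$ whenever $x_j\ne b$ stops this whole orbit, at the allowed cost of one letter per list. So we may assume that all words have the content of $x$.

Suppose that $x$ has at most $k+1$ distinct letters, as it does when $n\le2$. Let $L_j$ contain all of them except $x_j$. This filter isolates $x$ among all words with its content. That gives (G1), and (G2) follows by (I).

Otherwise, a rarest letter $c$ of $x$ occupies a set $C$ of at most $n/(k+2)$ positions. Let $K$ be the stabilizer of $C$, and put $c$ in $L_j$ for every $j\notin C$. A word passes exactly when $c$ occupies $C$. The passing words of any $G$-orbit form at most one $K$-orbit. Adding a filter of size $k-1+s$ for $K$ proves (G1).

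For (G2), let $u$ be $k$-independent with $T^G_u(x)=T^G_u(y)$. Let $Q$ be the quotient map by the line $\mathbb Rv(c)$. For letters $b\ne c$ of $x$, any $k$ of the vectors $Qv(b)$ are linearly independent. Choose coordinates in which all their first entries are nonzero, and rescale them to vectors $v'(b)$ with first entry 1.

Apply $Q$ in the positions outside $C$, and the first coordinate in the positions of $C$. Only passing words contribute. The image of $T^G_u(x)$ is a nonzero multiple of

$$M(x)=\frac1{|K|}\sum_{g\in K}\bigotimes_{j\notin C}v'((gx)_j),$$

which has first entry 1. Hence some word of $Gy$ passes, and we may assume it is $y$. Then $M(x)$ and $M(y)$ are proportional, and therefore equal.

Add a new coordinate and choose $v'(c)$ with first entry 1 outside the span of the other vectors. The resulting encoder $u'$ on the letters of $x$ is $(k-1)$-independent. Inserting $v'(c)$ in the positions of $C$ gives $T^K_{u'}(x)=T^K_{u'}(y)$. Hence $y\in Kx$. ∎

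We now show that $G$ is $k$-good in cases (i)–(iv).

*Case (i).* Use induction on $k$, for all degrees at once. By Lemma 3 we may assume that $G$ is transitive. If $k=1$, then $n\le|G|\le2$. If $k\ge2$, the translates of a nonempty set of at most $n/(k+2)$ positions cover all positions. Its stabilizer $K$ therefore has index at least $k+2$, so $2|K|<(k+1)!$. In both cases Lemma 4 applies.

*Case (ii).* By (i), $S_m$ is $(m-1)$-good. Apply Lemma 3.

*Case (iii).* The group induced on an orbit embeds in an iterated wreath product of primitive groups. These are sections of $G$, and their degrees multiply to the orbit length. By Lemma 3, it suffices to show that a solvable primitive group $P$ of degree $m\ge2$ is $k$-good for $k=\lfloor\frac32\log_2m\rfloor$.

If $m\ge16$, then $k\ge6$ and $m<2^{2(k+1)/3}$. Theorem 2 gives

$$2|P|<0.7\cdot4.5^{\,k+1}<(k+2)!.$$

The last inequality holds at $k=6$, where the middle term is below $26200$ and $8!=40320$, and it persists as $k$ grows. So (i) applies.

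For smaller degrees, recall that $m=p^e$ is a prime power and $P\le AGL(e,p)$. This gives the following bounds, with Theorem 2 used for $m=8$.

| $m$ | 2 | 3 | 4 | 5 | 7 | 8 | 9 | 11 | 13 |
|---|---|---|---|---|---|---|---|---|---|
| $k$ | 1 | 2 | 3 | 3 | 4 | 4 | 4 | 5 | 5 |
| Order at most | 2 | 6 | 24 | 20 | 42 | 298 | 432 | 110 | 156 |

Case (i) covers every degree except $m=9$. There a nonempty set of size at most $9/6$ is a single point. Its stabilizer has order at most 48 and is $3$-good by (i). So $P$ is $4$-good by Lemma 4.

*Case (iv).* Again it suffices to treat a primitive section $P$ of degree $m\ge2$. If $m\le q$, then $P$ is $(m-1)$-good, and $m-1\le q\log_qm$ because $(m-1)/\ln m$ is increasing. If $m>q$, put $l=\lceil2C_1q\log_qm\rceil\ge q$. By Theorem 3,

$$l!\ge l^{l/2}\ge q^{l/2}\ge m^{C_1q}\ge|P|.$$

So $P$ is $l$-good by (i), and $C_0=2C_1+1$ works.

*Case (v).* Here we construct the filter by a matching argument.

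**Lemma 5.** *If $G$ is regular, then any $s\ge2$ distinct words in one orbit fail to agree in at least $s$ positions.*

*Proof.* Identify positions with elements of $G$. The words can be written as $j\mapsto x(gj)$ for $g\in S$, where $1\in S$ and $|S|=s$. They all agree at $j$ exactly when $x$ is constant on $Sj$. Let $K=\langle S\rangle$. The word $x$ is nonconstant on some coset $Kj$, and after a right translation we may assume that this coset is $K$.

For $B\subseteq K$, let $\delta(B)$ count the $j\in K$ for which $Sj$ meets both $B$ and $K\setminus B$. Since $B$ can be the set where $x$ takes one given value, it suffices to show $\delta(B)\ge s$ for all nonempty proper $B$.

The cut function $\delta$ is submodular and is invariant under complements and right translations. Among its nonempty proper minimizers, choose a smallest one $B$, translated so that $1\in B$. Then $|B|\le|K|/2$. For $b\in B$, the minimizer $Bb$ meets $B$, so $B\cup Bb\ne K$. Submodularity makes $B\cap Bb$ a minimizer, and hence $Bb=B$. Thus $B$ is a proper subgroup of $K$, and $S\not\subseteq B$.

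For each of the $s$ elements $j\in S^{-1}$, the set $Sj$ contains $1\in B$. It is not contained in $B$, since that would give $j\in B$ and then $S\subseteq B$. So $\delta(B)\ge s$. ∎

Let $G$ be regular, $x$ a word and $Y$ any orbit. Join each $z\in Y\setminus\{x\}$ to the positions where it differs from $x$. Lemma 5 verifies Hall's condition, so these words can be matched to distinct positions $j(z)$. Put the letter $z_{j(z)}$ in $L_{j(z)}$. This filter has size 1, lets $x$ pass and stops all of $Y\setminus\{x\}$.

If $G$ is regular on each orbit of positions, apply this construction to each of them separately. The resulting filter has the same properties. Finally, given $y\notin Gx$, combine the filters for $Y=Gx$ and $Y=Gy$. This filter of size 2 isolates $x$ in $Gx\cup Gy$, so $T(x)\ne T(y)$ by (I). ∎

### 3.4. Sharpness of the Bounds

**Proposition 3.**

(a) *Let $m_1,\dots,m_h\ge2$ and $r=\sum_i(m_i-1)$. The group $S_{m_1}\wr\dots\wr S_{m_h}$ has a subgroup $G$ of index two with*

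$$\omega(G)=W(G,1)=r,\qquad d\lceil r/2\rceil\le W(G,d)\le(d+1)r+d.$$

(b) *If $G$ is abelian and has an element of order greater than two, then $W(G,d)=d+1$.*

*Proof.* (a) Let $R_0$ be the trivial group on one point and $R_i=R_{i-1}\wr S_{m_i}$. Define characters by $\chi_0=1$ and

$$\chi_i(g_1,\dots,g_{m_i};\pi)=\operatorname{sgn}(\pi)\prod_l\chi_{i-1}(g_l).$$

Take $G=\ker\chi_h$. The upper bounds follow from Propositions 1 and 2(ii).

For the lower bounds, put $E_i(z)=\sum_{g\in R_i}\chi_i(g)v^\otimes(gz)$. For a word with blocks $z^1,\dots,z^{m_i}$,

$$E_i(z)=E_{i-1}(z^1)\wedge\dots\wedge E_{i-1}(z^{m_i}).\tag{4}$$

Take $r+1$ distinct letters, denoted $c_0$ and $c_{i,l}$ for $1\le i\le h$ and $1\le l<m_i$. Define words by $z_0(t)=(t)$ and

$$z_i(t)=\big(z_{i-1}(t),\,z_{i-1}(c_{i,1}),\dots,z_{i-1}(c_{i,m_i-1})\big).$$

By (4), $E_i(z_i(t))=\Lambda_i v(t)$ for the linear maps $\Lambda_0=\mathrm{id}$ and

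$$\Lambda_i\xi=\Lambda_{i-1}\xi\wedge\Lambda_{i-1}v(c_{i,1})\wedge\dots\wedge\Lambda_{i-1}v(c_{i,m_i-1}).$$

We claim that $\Lambda_i\xi\ne0$ exactly when $\xi$ and all the vectors $v(c_{j,l})$ with $j\le i$ are linearly independent. Assume this for $i-1$. If the vectors with $j<i$ are dependent, then $\Lambda_{i-1}=0$. Otherwise their span is the kernel of $\Lambda_{i-1}$, and the wedge is nonzero exactly when $\xi$ and the $v(c_{i,l})$ are independent modulo that span. This proves the claim.

Let $x=z_h(c_0)$ and $y=\tau x$, where $\chi_h(\tau)=-1$. Then $|G|(T(x)-T(y))=E_h(x)$. So an encoder confuses $x$ and $y$ exactly when the vectors $v(c)$ of the $r+1$ letters are dependent. Choosing independent vectors shows that $y\notin Gx$. If $w<r$, the vectors are always dependent. Hence $\omega(G)\ge r$.

Now put $p=\lceil r/2\rceil$ and take $p$ disjoint closed unit balls in $\mathbb R^d$ with centres $o_i$. Use the letters $o_i\pm s_i$ with $s_i\in S^{d-1}$, and one more fixed point outside the balls if $r+1$ is odd. The resulting pairs $(x,y)$ form a compact family. For $\zeta=(\zeta_1,\dots,\zeta_p)\in S^{pd-1}$, write $\zeta_i=\|\zeta_i\|s_i$ and set

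$$F(\zeta)=\sum_i\|\zeta_i\|\big(u(o_i+s_i)-u(o_i-s_i)\big).$$

This map is continuous and odd, and the choice of $s_i$ is irrelevant when $\zeta_i=0$. If $w<pd$, it has a zero by the Borsuk–Ulam theorem. A zero gives a linear dependence among the vectors $v(o_i\pm s_i)$, so Lemma 1(b) applies.

(b) The encoder $u(t)=(t,\|t\|^2)$ is $2$-independent, because a line meets a paraboloid in at most two points. Proposition 2(v) and Lemma 1(a) give $W\le d+1$.

Choose $g\in G$ and a position $i$ with $g^2(i)\ne i$, and let $j=g(i)$. No element of $G$ swaps $i$ and $j$, since $G$ is regular on their orbit. For $s\in S^{d-1}$, let $x$ have $s$ at $i$, $-s$ at $j$ and $0$ elsewhere. Let $y=-x$. Then $y\notin Gx$.

Suppose that $u(s),u(-s),u(0)$ are collinear, so that $v(s)=v(0)+\lambda e$ and $v(-s)=v(0)+\mu e$ for some vector $e$. Expand $T(x)$ in $\lambda$ and $\mu$. The coefficients of $\lambda$ and of $\mu$ agree because $i$ and $j$ lie in one orbit. The other terms are a constant and a multiple of $\lambda\mu$. Hence $T(x)=T(y)$.

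By Lemma 1(b), it remains to find such an $s$ when $w=d$. This is immediate for $d=1$. For $d\ge2$, if there were none, the vectors

$$u(s)-u(-s)\quad\text{and}\quad u(s)+u(-s)-2u(0)$$

would be independent for all $s$. Their normalizations would be homotopic self-maps of $S^{d-1}$. But the first is odd and has odd degree, while the second is even and has even degree. ∎

Taking $h=1$ in (a) gives $A_n$. The group $A_{k+2}$ thus shows that the strict inequality in Proposition 2(i) cannot be relaxed. The bound in (ii) is attained for every choice of the $m_i$. Taking all $m_i=4$ gives a solvable group with $W(G,1)=3h=\frac32\log_2n$. Taking all $m_i=q$ gives $(q-1)\log_qn$, which matches (iv) up to a constant. Finally, $W(S_n,d)=d$ by (F) with $u(t)=t$. This establishes Table 1.

## 4. Analyses of Particular Tasks

### 4.1. Polynomial Regression and Areas of Quadrangles

Table 2 gives the exact widths for the groups in the experiments of Kicki et al. (2020). The first row follows from (F) and the product formulas in the proof of Lemma 3, using $D_8=S_2\wr S_2$. The same formulas show that fixed positions do not change these widths. The other rows follow from Proposition 3.

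**Table 2.** Minimal widths for the benchmark groups.

| Task | Group | $d$ | Width |
|---|---|---|---|
| Regression | $S_3$, $S_3\times S_2$, $S_4$, $D_8$ | 1 | 1 |
| Regression | $\mathbb Z_3$, $\mathbb Z_5$ | 1 | 2 |
| Regression | $A_4$ | 1 | 3 |
| Quadrangles | $\mathbb Z_4$ | 2 | 3 |

For scalar inputs, one untrained layer attains the bounds of Proposition 2. Take $u_i(t)=\tanh(t+b_i)$ with distinct $b_1,\dots,b_k$, and put $s=e^{2t}$. By partial fractions, the functions $1,u_1,\dots,u_k$ span all quotients $p(s)/\prod_i(e^{2b_i}s+1)$ with $\deg p\le k$. This encoder is therefore $k$-independent, and the proof of Lemma 1(a) applies in the variable $s$.

For scalar inputs, the width 64 used by Kicki et al. thus suffices for every group of order less than $66!/2$, and it fails for $A_{66}$. They conjectured that a randomly initialized network is invariant only to $G$. This conjecture needs a hypothesis on the width, since their fully connected $A_{66}$-network is $S_{66}$-invariant for every choice of weights.

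### 4.2. Weighted Graphs

Let $G$ be $S_\nu$ acting on the $\binom\nu2$ pairs of vertices.

**Proposition 4.** *For $\nu\ge8$,*

$$\lfloor\log_2\nu\rfloor-2\le\omega(G)\le W(G,1)\le\nu-1.$$

*In particular, for each fixed $k$ and all large $\nu$, orbit sums of multigraphs with edge multiplicities at most $k$ do not separate weighted graphs.*

*Proof.* The upper bound is Proposition 2(i). For the lower bound, let $p=\lfloor\log_2\nu\rfloor-1\ge2$. Label $2^{p+1}$ vertices by the signed basis elements $\pm e_J$ of the exterior algebra of $\mathbb R^p$. Call $\{\xi,\xi\wedge e_i\}$ a *wedge edge* whenever the product is nonzero. Let $x_0$ use five letters, one for each of the following classes:

- wedge edges at the vertex $1$;
- wedge edges at $e_1\wedge\dots\wedge e_p$;
- the other wedge edges;
- the pairs $\{\xi,-\xi\}$;
- all remaining pairs.

Let $H$ be the stabilizer of $x_0$. An element of $H$ fixes $1$ and $e_1\wedge\dots\wedge e_p$, commutes with negation, and permutes the $e_i$ by some $\pi$. It preserves exterior degree, which is the distance from $\{\pm1\}$ along wedge edges. A label of degree at least two is determined by its neighbours of lower degree. By induction on degree, the element acts on labelled vertices as the algebra automorphism induced by $\pi$. It fixes the top product, so $\pi$ is even. Conversely, every even $\pi$ occurs.

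Obtain $x$ from $x_0$ by placing distinct new letters $c_i$ on the edges $\{1,e_i\}$, and obtain $y$ by swapping two of them. An element of $G$ taking $x$ to $y$ would lie in $H$ and induce a transposition, so $y\notin Gx$.

The difference $T^H(x)-T^H(y)$ has the tensor factor $v(c_1)\wedge\dots\wedge v(c_p)$, which vanishes if $w<p-1$. Averaging over $G$ then gives $T^G(x)=T^G(y)$. Hence $\omega(G)\ge p-1$. ∎

## 5. Discussion and Conclusion

The hidden layer that feeds the Sum-Product Layer imposes its own condition on universality, and extra channels cannot compensate when it is too narrow. For fixed input dimension, the required width is within a constant factor of $\omega(G)$ for every group. It is bounded for abelian groups and at most logarithmic for solvable groups. In the extremal examples, a sign character at each level of a block hierarchy adds to the number of neurons needed.

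The results concern expressive power and say nothing about training or numerical conditioning. They do not reduce the $|G|$ summands in (1), and they do not cover the Conv1D variant, whose encoder reads several input vectors together. The topological lower bounds use vector-valued targets, whereas the bound $\omega(G)$ also holds for scalar targets.

Two questions remain open. We do not know whether $W(G,d)=\Theta(d\,\omega(G))$ for all groups, as it is for the examples in Table 1. For weighted graphs, the gap between $\log\nu$ and $\nu$ in Proposition 4 is unresolved.

## Appendix A. Mathematical Definitions

A permutation group is **regular** if it is transitive and its point stabilizers are trivial. It is **primitive** if it is transitive and preserves no nontrivial partition of the positions.

A **section** of a group is a quotient of a subgroup. A **base** is a set of positions whose pointwise stabilizer is trivial.

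For $H\le S_m$ and $K\le S_b$, the **wreath product** $H\wr K$ acts on $b$ blocks of size $m$. Independent copies of $H$ act inside the blocks, and $K$ permutes the blocks.

A set function $\rho$ is **submodular** if $\rho(I\cap J)+\rho(I\cup J)\le\rho(I)+\rho(J)$. Suppose that $\rho$ is also monotone and integer-valued, with $\rho(\emptyset)=0$. Its **polymatroid** consists of the nonnegative integer vectors $(n_i)$ with $\sum_{i\in J}n_i\le\rho(J)$ for all $J$. Every such vector lies coordinatewise below one whose sum equals the value of $\rho$ on the whole index set, called a base of the polymatroid.
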